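# On the Complexity of Monotone Equilibrium Problems in Hyperbolic Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an equilibrium problem in real hyperbolic space of curvature $-\kappa$. Its bifunction vanishes on the diagonal, is convex in the second argument, is either monotone or concave in the first argument, and has the usual semicontinuity properties. We count the proximal steps (resolvents of the diagonal subdifferential, or proximal maps of sections of the bifunction) needed to reach residual $\varepsilon$ from a point within distance $D$ of a solution. In Hilbert space this number is of order $D/\varepsilon$. For $\varepsilon\le\kappa^{-1/2}\le D$ we give a randomized algorithm which needs $O(\kappa^{-1/2}\varepsilon^{-1}+D\kappa^{1/4}\varepsilon^{-1/2})$ steps in expectation, in any dimension. We also prove lower bounds in infinite dimension. They show that, for small $\varepsilon$, the optimal order is $\min\{D,\kappa^{-1/2}\}/\varepsilon$, whereas monotone variational inequalities in the same space, accessed through their resolvents, still require order $D/\varepsilon$.

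*Keywords:* Equilibrium problem, diagonal subdifferential, hyperbolic space, resolvent, oracle complexity

*2020 Mathematics Subject Classification:* 90C33, 90C60, 47H05, 49J35

## 1. Introduction

Let $X$ be a real hyperbolic space, of finite or infinite dimension, with distance $d$ and curvature $-\kappa$. Let $C\subset X$ be nonempty, closed and geodesically convex. Take a bifunction $f:C\times C\to\mathbb R$ which vanishes on the diagonal, is convex in its second argument, and is either monotone or concave in its first one (the semicontinuity assumptions are listed in Section 2). A solution of the *equilibrium problem* $\mathrm{EP}(f,C)$ is a point $x^*\in C$ with $f(x^*,y)\ge0$ for all $y\in C$; see [1]. The solutions are the zeroes of the *diagonal subdifferential*

$$S_f(x)=\{a\in T_xX:\ f(x,y)\ge\langle a,\log_xy\rangle\ \text{ for all } y\in C\},\qquad x\in C, \tag{1}$$

where $\log_x=\exp_x^{-1}$. With this definition $S_f$ includes the normal cone of $C$.

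In reflexive Banach spaces, Iusem [10] proved maximal monotonicity of $S_f$ for both kinds of bifunctions, when they are everywhere defined and suitably continuous. Reflexivity was removed in [11] and [2]. The aim was to rewrite equilibrium problems as monotone variational inequalities, for which good methods exist. Conversely, maximal monotone operators are represented by saddle functions [15], so that in linear spaces the two classes of problems essentially coincide.

The passage from $f$ to a monotone vector field, and the construction of resolvents, extend to spaces of nonpositive curvature; see [5], [14], [17], [18]. The obvious way back fails, because the functions $\langle a,\log_x\cdot\rangle$ are all affine only in flat space [16]. We ask whether this makes equilibrium problems easier than monotone variational inequalities, and by how much.

We measure difficulty by counting calls to the two basic subproblems of proximal methods:

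O1) Given $z\in X$, return the point $J(z)=x\in C$ such that $\log_xz\in S_f(x)$.

O2) Given $x\in C$ and $z\in X$, return $P(x,z)=\operatorname{argmin}_{y\in C}\{f(x,y)+\frac12d(y,z)^2\}$ and the value $f(x,P(x,z))$. If $x\notin C$, report only this fact.

An algorithm knows $X$, an accuracy $\varepsilon$, a starting point $z^0$, and a bound $D$ on the distance from $z^0$ to some solution. It learns about $f$ and $C$ only through O1) and O2). Its queries may be arbitrary measurable functions of the earlier answers and of a random seed. It must find $z$ with

$$\operatorname{res}(z):=d(z,J(z))\le\varepsilon .$$

Then $x=J(z)$ satisfies $f(x,y)\ge-\varepsilon\, d(x,y)$ for all $y\in C$.

In Hilbert space the optimal number of resolvent calls is of order $D/\varepsilon$; see [13], [22]. Adding O2) does not change this order, as we note in Section 4. Halpern's iteration gives the same upper bound in nonpositive curvature [24], [4]. The rates obtained for smooth Riemannian saddle point problems in [12], [20], [23] are at best those of the flat case. The lower bounds specific to negative curvature that we know of, such as [9] and [6], concern minimization, where curvature is an obstacle; see also the discussion in [23].

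We show that for equilibrium problems curvature is an advantage. In Section 3 we prove that, for $\varepsilon\le\kappa^{-1/2}\le D$, a randomized algorithm solves the problem with

$$O\Big(\frac{\kappa^{-1/2}}{\varepsilon}+\frac{D\,\kappa^{1/4}}{\sqrt\varepsilon}\Big) \tag{2}$$

calls in expectation, in any dimension. The leading term does not depend on $D$. A deterministic version has an extra factor $\log(2D\sqrt\kappa)$ in that term. In Section 4 we prove, in infinite dimension, that no randomized algorithm improves the order of the first term, and that monotone variational inequalities in $X$ need order $D/\varepsilon$ resolvent calls. Thus, in infinite dimension and for small $\varepsilon$, the optimal orders are as follows.

| | Variational inequalities (resolvent) | Equilibrium problems (O1 and O2) |
|---|---|---|
| Hilbert space | $D/\varepsilon$ | $D/\varepsilon$ |
| Curvature $-\kappa$ | $D/\varepsilon$ | $\min\{D,\kappa^{-1/2}\}/\varepsilon$ |

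We describe next the ideas behind the proofs, taking $\kappa=1$. Suppose that $S_f(x)$ contains a vector of norm $g$, and that we look for a point where this norm is halved. If that point is far away, it belongs to a deep sublevel set of the convex function $f(x,\cdot)$. This set is convex and far from $x$, so it is seen from $x$ under an exponentially small angle. Any of its points therefore indicates the right direction for a long distance, and accelerated minimization finds one at cost $g^{-1/2}$ per unit of length. After moving, we must recover a point where $S_f$ is small. At a randomly chosen place along the way this repair is cheap, and the costs of all repairs add up to $O(1/g)$.

For the lower bound we need a substitute for the bilinear examples of the flat theory. We use a skew-symmetric form in the coordinates of the hyperboloid. It becomes concave-convex after a correction of the size of its supremum on $C\times C$. We take for $C$ a thin simplex on which this supremum is small, while each call reveals only one more vertex.

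## 2. The diagonal subdifferential operator and its resolvents

Multiplying $d$ by $\sqrt\kappa$ and $f$ by $\kappa$ leaves $J$ and $P$ unchanged, so we take $\kappa=1$ until Theorem 4.4.

Let $E$ be a real Hilbert space, with inner product denoted by a dot. On $\mathbb R\times E$ put $\langle x,y\rangle=-x_0y_0+\bar x\cdot\bar y$, where $x=(x_0,\bar x)$. Then

$$X=\{x:\langle x,x\rangle=-1,\ x_0>0\},\qquad \cosh d(x,y)=-\langle x,y\rangle .$$

The form is positive definite on $T_xX=\{a:\langle a,x\rangle=0\}$, where it defines a norm $|a|$. With $d=d(x,y)$ and $a\in T_xX$,

$$\log_xy=\frac{d}{\sinh d}\,(y-x\cosh d),\qquad \langle a,y\rangle=\frac{\sinh d}{d}\,\langle a,\log_xy\rangle, \tag{3}$$

the quotients being $1$ when $d=0$. Positive multiples $Z$ of points of $X$ are called *timelike*. For them we put $\|Z\|=\sqrt{-\langle Z,Z\rangle}$, and we have $\|Z+Z'\|\ge\|Z\|+\|Z'\|$. The segment $[x,y]$ consists of the normalized nonnegative combinations of $x$ and $y$. Hence the Klein coordinates $\bar x/x_0$ turn geodesically convex sets into convex subsets of $E$.

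We use the Gromov product $(y|z)_x=\frac12\big(d(x,y)+d(x,z)-d(y,z)\big)$. There is an absolute constant $\delta$ such that

$$(y|z)_x\le d(x,[y,z])\le(y|z)_x+\delta,\qquad (y|z)_x\ge\min\{(y|w)_x,(w|z)_x\}-\delta ; \tag{4}$$

see [3, Chapter III.H]. Let $\alpha=\angle_x(y,z)$, $b=d(x,y)$, $c=d(x,z)$ and $u=(y|z)_x$. The half-angle formula

$$\sin^2\frac\alpha2=\frac{\sinh(b-u)\sinh(c-u)}{\sinh b\,\sinh c}$$

gives

$$\sin\frac\alpha2\le e^{-u},\qquad\text{and}\qquad \sin\frac\alpha2\ge\frac{\sinh(1-u)}{\sinh1}\quad\text{if } b,c\ge1\ge u. \tag{5}$$

Finally, for unit vectors $\theta,\theta'\in T_oX$ and $t\ge0$, the law of cosines gives

$$d(\exp_ot\theta,\exp_ot\theta')\le\tfrac12e^t|\theta-\theta'| . \tag{6}$$

We list now the assumptions on $f$.

A1) $f(\cdot,y)$ is concave and upper semicontinuous for all $y\in C$.

A2) $f(x,\cdot)$ is convex and lower semicontinuous for all $x\in C$.

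A3) $f(x,x)=0$ for all $x\in C$.

A4) $f(x,y)+f(y,x)\le0$ for all $x,y\in C$, and each $f(\cdot,y)$ is upper semicontinuous on segments.

We call $f$ *admissible* if it satisfies A2), A3) and one of A1), A4). The next proposition is the hyperbolic form of results in [10] and [14]. We include its proof for completeness.

**Proposition 2.1.** *Let $f$ be admissible.*

*i) If $a\in S_f(x)$, then $f(y,x)\le-\langle a,\log_xy\rangle$ for all $y\in C$. In particular $S_f$ is monotone: $\langle a,\log_xy\rangle+\langle b,\log_yx\rangle\le0$ whenever $b\in S_f(y)$.*

*ii) For $z\in X$ and $\lambda>0$ there is a unique $x=J_\lambda(z)\in C$ with $\lambda^{-1}\log_xz\in S_f(x)$. The map $J_\lambda$ is nonexpansive, its fixed points are the solutions of $\mathrm{EP}(f,C)$, and $J_\lambda(z)$ is continuous in $\lambda$.*

*iii) If $a\in S_f(x)$, then $d(x,J_\lambda(x))\le\lambda|a|$. In particular $\operatorname{res}(x)\le|a|$.*

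**Proof.** *i)* Under A4) this follows from (1). Under A1), put $y_t=\exp_x(t\log_xy)$ for $0<t<1$. Then
$$0=f(y_t,y_t)\ge(1-t)f(x,y_t)+tf(y,y_t)\ge t(1-t)\langle a,\log_xy\rangle+tf(y,y_t).$$
Divide by $t$, let $t\to0$ and use A2).

*ii)* Let $F(x,y)=\lambda f(x,y)+\frac12d(y,z)^2-\frac12d(x,z)^2$, which is admissible. Put $G(y)=\{x\in C:F(x,y)\ge0\}$ under A1), and $G(y)=\{x\in C:F(y,x)\le0\}$ under A4). These sets are closed and convex. They are bounded, because a lower semicontinuous convex function decreases at most linearly with the distance. So they are weakly compact in Klein coordinates.

If $x$ is in the convex hull of $y_1,\dots,y_n$, then $F(x,y_i)\ge0$ for some $i$ by A2) and A3), and so $x\in G(y_i)$. Ky Fan's lemma [7] states that compact sets with this covering property have a common point $x$. Under A1) we get $F(x,\cdot)\ge0$ directly. Under A4),
$$0\le(1-t)F(y_t,x)+tF(y_t,y)\le tF(y_t,y),$$
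and letting $t\to0$ gives the same conclusion. Dividing $F(x,y_t)\ge0$ by $t$ and using $f(x,y_t)\le tf(x,y)$, we obtain in the limit $\lambda f(x,y)\ge\langle\log_xz,\log_xy\rangle$.

Let $x\ne x'$ correspond in this way to $z,z'$. The distance between the geodesics from $x$ to $z$ and from $x'$ to $z'$, both parametrized on $[0,1]$, is a convex function. Its derivative at $0$ is nonnegative by *i)*. Hence $d(x,x')\le d(z,z')$, which also proves uniqueness. The statement on fixed points follows from (1).

If $\mu<\lambda$ and $x=J_\lambda(z)$, then $x=J_\mu(\exp_x(\frac\mu\lambda\log_xz))$. Thus $d(x,J_\mu(z))\le(1-\frac\mu\lambda)d(x,z)$, and continuity follows.

*iii)* Use $x=J_\lambda(\exp_x\lambda a)$ and nonexpansiveness. □

Note that $J=J_1$. Halpern's iteration from $z$ is given by
$$w_0=z,\qquad w_{k+1}=\exp_z\Big(\frac k{k+2}\log_zJ(w_k)\Big).$$
We write $H_n(z)=w_n$; it costs $n$ calls. The following estimate adapts the argument of [24], [4] to an approximate fixed point.

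**Proposition 2.2.** *If $d(z,w)\le\rho$ and $\operatorname{res}(w)\le g$, then*
$$\operatorname{res}(H_n(z))\le\frac{8\rho}{n+2}+4g,\qquad d\big(z,J(H_n(z))\big)\le2\rho+(n+1)g .$$
*Moreover $d(H_n(z),x^*)\le d(z,x^*)$ for every solution $x^*$.*

**Proof.** Balls are convex, so induction gives $d(w_k,w)\le\rho+kg$. With $w=x^*$ this is the last assertion. It also gives $d(z,J(w_k))\le M:=2\rho+(n+1)g$ for $k\le n$. By convexity of the distance, for $1\le k\le n$,
$$d(w_{k+1},w_k)\le\frac{k}{k+2}\,d(w_k,w_{k-1})+\frac{2M}{(k+1)(k+2)} .$$
Since $w_1=w_0$, we get $d(w_{k+1},w_k)\le2M/(k+2)$. Finally $d(w_{n+1},J(w_n))\le2M/(n+2)$, so $\operatorname{res}(w_n)\le4M/(n+2)$. □

In particular $\lceil8D/\varepsilon\rceil$ calls always suffice.

Fix now $o\in X$. For $y\ne o$, let $\theta(y)$ be the unit vector at $o$ pointing to $y$, and $\xi(y)$ the unit vector at $y$ pointing to $o$. The next proposition shows that the curve $\lambda\mapsto J_\lambda(o)$ can turn only where the norm of $S_f$ along it drops.

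**Proposition 2.3.** *Let $0<t=d(o,y)<t'=d(o,y')$. Suppose that $s\,\xi(y)\in S_f(y)$ and $s'\xi(y')\in S_f(y')$, with $s,s'>0$. Then $s'\le s$ and*
$$|\theta(y)-\theta(y')|\le2e^{-t}\sqrt{1-s'/s}.$$

**Proof.** We have $y=o\cosh t+\theta(y)\sinh t$ and $\xi(y)=-o\sinh t-\theta(y)\cosh t$, and similarly for $y'$. With $\omega=\frac12|\theta(y)-\theta(y')|^2$,
$$\langle\xi(y),y'\rangle=-\sinh(t'-t)+\omega\cosh t\sinh t',\qquad \langle\xi(y'),y\rangle=\sinh(t'-t)+\omega\cosh t'\sinh t .$$
By monotonicity and (3), $s\langle\xi(y),y'\rangle+s'\langle\xi(y'),y\rangle\le0$. Hence
$$s\,\omega\cosh t\sinh t'\le(s-s')\sinh(t'-t).$$
Now use $\sinh(t'-t)\le e^{-t}\sinh t'$ and $\cosh t\ge e^t/2$. □

## 3. Upper bounds for the complexity

In this section $f$ is admissible. We need first a fast way of descending along $h=f(x,\cdot)$. The method below is a version of Güler's accelerated proximal method [8], with the estimate sequence stored as a timelike vector. Acceleration in hyperbolic space through its projective structure was obtained earlier, for smooth functions, in [19].

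**Proposition 3.1.** *Let $x\in C$, $h=f(x,\cdot)$, $r\ge1$ and $0<\sigma\le1$. There is a deterministic procedure which makes at most $\lceil2r\rceil\lceil7/\sqrt\sigma\rceil$ calls to O2) and returns a point $y\in C$ with the following property. If some $q^*\in C$ satisfies $d(x,q^*)\le r$ and $h(q^*)\le-2\sigma r$, then $h(y)\le-\sigma r$.*

**Proof.** We describe the procedure assuming that $q^*$ exists. If a step is undefined or the budget of calls is exhausted, it returns the best point found.

If $y'=P(x,w)$ and $G=\log_{y'}w$, the optimality condition reads

$$h(q)\ge h(y')+\langle G,\log_{y'}q\rangle\qquad(q\in C). \tag{7}$$

By the law of cosines it follows that

$$h(q)\le h(y')\ \Longrightarrow\ d(y',q)\le d(w,q). \tag{8}$$

The procedure works in rounds, starting from $y=x$ and stopping when $h(y)\le-\sigma r$. Suppose that a round starts at $y$, with $h(y)>-\sigma r$ and $d(y,q^*)\le r$. Let $q\in[y,q^*]$ be at distance $\min\{1,d(y,q^*)\}$ from $y$. By convexity, $h(q)\le c:=h(y)-\sigma$. The point $q$ is used only in the analysis.

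Put $y_0=Z_0=y$, $A_0=0$, and $\eta_k=h(y_k)-c$. As long as $\eta_k>\sigma/2$, compute

$$a_k=1+\sqrt{1+2A_k},\qquad W_k=A_ky_k+a_kZ_k,\qquad w_k=W_k/\|W_k\|,$$
$$y_{k+1}=P(x,w_k),\qquad G_k=\log_{y_{k+1}}w_k,\qquad m_k=\frac{\sinh d(y_k,y_{k+1})}{d(y_k,y_{k+1})},\qquad \alpha_k=\frac{a_k}{m_k},$$
$$Z_{k+1}=Z_k+\alpha_k\big(\tfrac12\eta_{k+1}y_{k+1}-G_k\big),\qquad A_{k+1}=A_k+\tfrac12\alpha_k .$$

We claim that, as long as $\eta_k>\sigma/2$, the vector $Z_k$ is timelike and

$$d(y_k,q)\le1,\qquad-\langle Z_k,q\rangle\le\cosh1,\qquad\|Z_k\|^2\ge1+2A_k\eta_k. \tag{9}$$

This is clear for $k=0$. Assume it for $k$. Both $y_k$ and $Z_k/\|Z_k\|$ are within distance $1$ of $q$, and hence so is $w_k$. Suppose $\eta_{k+1}>\sigma/2$. The first inequality for $k+1$ follows from (8). By (7) and (3), $\langle G_k,q\rangle\le-\eta_{k+1}$. Since $-\langle y_{k+1},q\rangle\le\cosh1<2$, we get $-\langle Z_{k+1},q\rangle\le-\langle Z_k,q\rangle$, which gives the second one.

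For the third one, note that $\|W_k\|\ge A_k+a_k=a_k^2/2$ and $\langle G_k,w_k\rangle\ge|G_k|^2$. By (7) and (3), $\langle G_k,y_k\rangle\le m_k(\eta_k-\eta_{k+1})$. As $m_k\ge1$,
$$\alpha_k\langle G_k,Z_k\rangle=\frac{\langle G_k,W_k\rangle-A_k\langle G_k,y_k\rangle}{m_k}\ge\frac{\alpha_k^2}{2}|G_k|^2-A_k(\eta_k-\eta_{k+1}).$$
Using $-\langle Z_k,y_{k+1}\rangle\ge1$ and $\langle G_k,y_{k+1}\rangle=0$, we conclude that
$$-\langle Z_{k+1},Z_{k+1}\rangle\ge\|Z_k\|^2+\alpha_k\eta_{k+1}+2\alpha_k\langle G_k,Z_k\rangle-\alpha_k^2|G_k|^2\ge1+2A_{k+1}\eta_{k+1}.$$
Also $-\langle Z_{k+1},y_{k+1}\rangle>0$, so $Z_{k+1}$ is timelike. This proves the claim.

Before the round ends we have $m_k\le\frac12\sinh2<2$, so $A_{k+1}\ge A_k+a_k/4$, and by induction $A_k\ge k^2/32$. Since $\|Z_k\|\le-\langle Z_k,q\rangle$, (9) gives $2A_k\eta_k\le\sinh^21$. Thus $\eta_k\le23/k^2$ for $k\geq1$. So the round ends after at most $\lceil7/\sqrt\sigma\rceil$ calls, at a point $y'=P(x,w_k)$ with $h(y')\le h(y)-\sigma/2$.

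If $h(y')>-\sigma r$, then (8) gives $d(y',q^*)\le d(w_k,q^*)\le1+d(q,q^*)\le r$, and the next round starts at $y'$. As $h(x)=0$, at most $\lceil2r\rceil$ rounds are needed. □

We describe next the procedure which halves the residual. Put $\beta=2^{-11}$. It uses two further absolute constants, a large $r_0$ and a small $g_0\le1$, fixed in the proof below.

The input consists of $g\in(0,g_0]$, $\Delta\ge1$ and a point $z$ with $\operatorname{res}(z)\le g$. Put $o=J(z)$ and $\sigma=g/64$. If $\operatorname{res}(o)\le g/2$, return $o$. Otherwise repeat the following *attempt* until it returns a point.

1. Set $x=o$. Let $j_1\ge0$ be the least integer with $2^{j_1}r_0\ge\Delta$.
2. For $r=2^{j_1}r_0,\,2^{j_1-1}r_0,\dots,r_0$, put $\rho=r^{-1/4}$ and perform $8/\beta$ times the following *trial*.
   - a) Put $t=d(o,x)$. Apply Proposition 3.1 to $x,r,\sigma$, obtaining $y$. If $y=o$, end the trial.
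   - b) Draw $\tau$ uniformly from $[\beta r/4,\beta r/2]$. Compute
   $$\hat z=\exp_o\big((t+\tau)\theta(y)\big),\qquad w=H_{\lceil\rho/g\rceil}(\hat z),\qquad x^+=J(w),\qquad a^+=\log_{x^+}w .$$
   - c) Replace $x$ by $x^+$ if
   $$d(o,x^+)>d(o,x),\qquad|a^+|\le28g,\qquad\langle a^+,\xi(x^+)\rangle\ge2\sigma. \tag{10}$$
3. Compute $z'=H_n(x)$ with $n=\lceil32(r_0+18)/g\rceil$. If $\operatorname{res}(z')\le g/2$, return $z'$.

**Proposition 3.2.** *The constants $r_0,g_0$ can be chosen so that the following holds whenever $d(z,x^*)\le\Delta$ for some solution $x^*$.*

*i) The procedure returns a point $z'$ with $\operatorname{res}(z')\le g/2$ and $d(z',x^*)\le d(z,x^*)+17$. The expected number of calls is $O(1/g+\Delta/\sqrt g)$.*

*ii) A deterministic variant returns such a point after $O(\log(2\Delta)/g+\Delta/\sqrt g)$ calls.*

**Proof.** *i)* We have $d(o,x^*)\le d(z,x^*)$, so we may assume that $\operatorname{res}(o)>g/2$.

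*Step 1: the resolvent curve.* Put $p_\lambda=J_\lambda(o)$ and $s_\lambda=d(o,p_\lambda)/\lambda$. Since $o$ is not a solution, $s_\lambda>0$, and $s_\lambda\xi(p_\lambda)\in S_f(p_\lambda)$. As $\log_oz\in S_f(o)$, Proposition 2.1 gives

$$\operatorname{res}(p_\lambda)\le s_\lambda\le g,\qquad d(p_\lambda,x^*)\le d(o,x^*). \tag{11}$$

Thus $s_\lambda\to0$ as $\lambda\to\infty$. As $\lambda\to0$ we have $p_\lambda\to o$, so $s_\lambda>4\sigma$ for small $\lambda$. Let $\lambda_0$ be the least $\lambda$ with $s_\lambda=4\sigma$, and put $p=p_{\lambda_0}$ and $R=d(o,p)\le2\Delta$.

For each $t\in(0,R]$ choose $\lambda\le\lambda_0$ with $d(o,p_\lambda)=t$, taking $\lambda_0$ for $t=R$. Write $p(t)=p_\lambda$ and $s(t)=s_\lambda$, and put $p(0)=o$. By Proposition 2.3, $s(\cdot)$ is nonincreasing, and its values lie in $[g/16,g]$. Let $\Gamma(t)=\exp_o(t\,\theta(p))$. Proposition 2.3 and (6) give

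$$d(p(t),\Gamma(t))\le1 . \tag{12}$$

Comparing $\theta(p(t))$ with $\theta(p)$ through $\theta(p(t+L))$, they also give

$$d(p(t),\Gamma(t))\le\sqrt{\log\frac{s(t)}{s(t+L)}}+e^{-L}\qquad(0<t<t+L\le R). \tag{13}$$

*Step 2: the test (10) accepts only points near the curve.* We claim that the current point $x$, with $t=d(o,x)$, always has the following properties:

- $S_f(x)$ contains a vector of norm at most $28g$;
- if $t\le R$, then $d(x,p(t))\le17$;
- if $t>R$, then $d(x,p_\lambda)\le17$ for some $\lambda$ with $s_\lambda\le4\sigma$.

This is clear for $x=o$. Otherwise some $a\in S_f(x)$ satisfies $|a|\le28g$ and $\langle a,\xi(x)\rangle\ge2\sigma$.

If $t\le R$, let $q=p(t)$. If $t>R$, take $\lambda_1>\lambda_0$ with $s_{\lambda_1}\le\sigma$. Let $q=p_{\lambda_1}$ if $d(o,p_{\lambda_1})\le t$, and otherwise let $q=p_\lambda$ with $d(o,p_\lambda)=t$. In the last case $s_\lambda\le4\sigma$ by Proposition 2.3. It suffices to prove $d(x,q)\le17$, and we may assume $q\ne x$.

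Let $u$ be the unit vector at $x$ pointing to $q$. Either $S_f(q)$ contains a vector of norm at most $\sigma$, or $d(o,q)=d(o,x)$, in which case $\angle_q(o,x)\le\pi/2$. In both cases monotonicity gives $\langle a,u\rangle\le\sigma$. Therefore, by (5),
$$\sigma\le\langle a,\xi(x)-u\rangle\le56\,g\,e^{-(o|q)_x}.$$
Since $d(o,q)\le d(o,x)$, we get $d(x,q)\le2(o|q)_x\le2\log3584<17$, as claimed.

By (11) and the last assertion of Proposition 2.2, every point returned satisfies $d(z',x^*)\le d(z,x^*)+17$.

*Step 3: the descent finds the direction.* Consider a trial which starts with $R-t\ge r$. All the requirements on $r$ below hold when $r_0$ is large enough.

Let $x'\in C$ be within distance $18$ of some $\Gamma(t')$ with $0\le t'\le R-r/2$. Then $(o|x')_p\ge r/2-18$, so $\cos\angle_p(o,x')\ge3/4$ by (5). Since $4\sigma\xi(p)\in S_f(p)$, Proposition 2.1 *i)* yields

$$f(x',p)\le-3\sigma\,d(x',p). \tag{14}$$

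By Step 2 and (12), this applies to $x'=x$. Put $h=f(x,\cdot)$. As $d(x,p)\ge r$, the point $q^*\in[x,p]$ at distance $r$ from $x$ satisfies $h(q^*)\le-3\sigma r$. Proposition 3.1 then gives $h(y)\le-\sigma r$, and by convexity $h\le-\sigma r$ on $[y,p]$. On the other hand, $h\ge-28g\,d(x,\cdot)$ by Step 2. Hence
$$d(x,[y,p])\ge\frac{\sigma r}{28g}\ge\beta r .$$

By (4), $(y|p)_x\ge\beta r-\delta$ and $(o|p)_x\le18$. The second part of (4) then forces $(o|y)_x\le18+\delta$. Consequently
$$(y|p)_o=t+(y|p)_x-(o|y)_x-(o|p)_x\ge t+\tfrac34\beta r .$$
In particular $y\ne o$. From (5) and (6), for every possible value of $\tau$,

$$d(\hat z,\Gamma(t+\tau))\le e^{-\beta r/4}\le\rho. \tag{15}$$

*Step 4: the new point is accepted with high probability.* We continue with the same trial. Let $L=1/\rho$, so that $\tau+L\le r/2$. Call $\tau$ *good* if
$$\log\frac{s(t+\tau)}{s(t+\tau+L)}\le\rho^2 .$$
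The function $\log s$ is nonincreasing, with oscillation at most $\log16<3$. So the integral of the left hand side over $\tau\in[\beta r/4,\beta r/2]$ is at most $3L$. By Markov's inequality, conditionally on the past, $\tau$ fails to be good with probability at most

$$\frac{12L}{\beta r\rho^2}=\frac{12}{\beta}\,r^{-1/4}. \tag{16}$$

Let $\tau$ be good. Since $e^{-L}\le\rho$, (13) and (15) give $d(\hat z,p(t+\tau))\le3\rho$. Also $\operatorname{res}(p(t+\tau))\le g$ by (11). Proposition 2.2 and (15) now give
$$|a^+|\le28g,\qquad d(x^+,\Gamma(t+\tau))\le8\rho+2g .$$

Let $u$ be the unit vector at $x^+$ pointing to $p$. Since $a^+\in S_f(x^+)$, (14) gives $\langle a^+,u\rangle\le-3\sigma$. Moreover $(o|p)_{x^+}\le8\rho+2g$, and $x^+$ is at distance at least $1$ from $o$ and from $p$. By the second part of (5), $\angle_{x^+}(o,p)$ is as close to $\pi$ as we wish when $r_0$ is large and $g_0$ is small. We choose them so that $|\xi(x^+)+u|\le1/1792=\sigma/(28g)$. Then $\langle a^+,\xi(x^+)\rangle\ge2\sigma$. Thus (10) holds, and $d(o,x)$ increases by at least $\beta r/8$.

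*Step 5: conclusion.* Take $r_0$ so large that
$$\frac8\beta\sum_{j\ge0}\frac{12}\beta\,(2^jr_0)^{-1/4}\le\frac12 .$$
By (16), with probability at least $1/2$ every trial which starts with $R-t\ge r$ draws a good $\tau$. Assume this event. Note that $t$ never decreases. If $R-t\le2r$ before the $8/\beta$ trials with a given $r$, then $R-t\le r$ after them. Initially $R\le2\Delta\le2r$, so at the end $R-t\le r_0$.

By Step 2, (11) and (12), the final $x$ is then within distance $r_0+18$ of a point with residual at most $4\sigma=g/16$. Proposition 2.2 gives $\operatorname{res}(z')\le g/4+g/4$, so the attempt returns a point. The expected number of attempts is therefore at most $2$.

A trial costs $O(r/\sqrt g+r^{-1/4}/g)$ calls. Summing over the dyadic values of $r$ and adding the last step, an attempt costs $O(\Delta/\sqrt g+1/g)$.

*ii)* Let $\rho$ be a small absolute constant, keep $L=1/\rho$, and put $I=\lceil3/\rho^2\rceil$. In each trial, execute b) and c) for each of the values $\tau=\beta r/4+iL$, $0\le i<I$, with the same $t$ and $y$. For large $r_0$ these values lie in $[\beta r/4,\beta r/2]$. The corresponding logarithms in Step 4 have a telescoping sum smaller than $3$, so one of the values is good. The rest of the argument shows that the first attempt returns a point. A trial now costs $O(r/\sqrt g+1/g)$, and there are $O(\log(2\Delta))$ trials. □

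We can now prove the upper bounds.

**Theorem 3.3.** *Let $X$ be a hyperbolic space of curvature $-1$ and of any dimension, and let $0<\varepsilon\le1\le D$. Assume that $f$ is admissible and that $\mathrm{EP}(f,C)$ has a solution within distance $D$ of $z^0$. Then a point $z$ with $\operatorname{res}(z)\le\varepsilon$ can be found*

*i) by a randomized algorithm, with probability one, using $O(1/\varepsilon+D/\sqrt\varepsilon)$ calls to O1) and O2) in expectation;*

*ii) by a deterministic algorithm using $O(\log(2D)/\varepsilon+D/\sqrt\varepsilon)$ calls.*

*The implied constants are absolute.*

**Proof.** Put $g_1=\min\{g_0,D\varepsilon\}$ and $z=H_n(z^0)$ with $n=\lceil8D/g_1\rceil=O(D+1/\varepsilon)$. By Proposition 2.2, $\operatorname{res}(z)\le g_1$ and $d(z,x^*)\le D$.

Apply Proposition 3.2 successively with $g=g_1,g_1/2,\dots$, as long as $g>\varepsilon$. There are at most $1+\log_2D$ applications, and each increases the distance to $x^*$ by at most $17$. So $\Delta=35D$ is valid in all of them. The costs form geometric series, with the stated sums. □

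## 4. Lower bounds for the complexity

In this section $E$ is infinite dimensional. By homogeneity we take $z^0=(1,0)$.

We treat variational inequalities together with equilibrium problems. Let $V$ be a continuous vector field on a compact convex set $C$ which is *monotone*, i.e.,
$$\langle V(x),\log_xy\rangle+\langle V(y),\log_yx\rangle\le0\qquad(x,y\in C).$$
A solution of $\mathrm{VIP}(V,C)$ is a point $x\in C$ with $\langle V(x),\log_xy\rangle\ge0$ for all $y\in C$. In view of (3), its resolvent $x=J(z)\in C$ is defined by

$$\langle V(x)-\log_xz,\,y\rangle\ge0\qquad(y\in C). \tag{17}$$

The left hand side is continuous in $x$, linear in $y$ and zero for $y=x$. Hence Ky Fan's lemma gives the existence of $J(z)$, and likewise of a solution. As in Proposition 2.1, $J$ is single-valued and nonexpansive, so Proposition 2.2 applies. An algorithm for $\mathrm{VIP}(V,C)$ has access to $J$ only.

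Fix an integer $M\geq2$, numbers $\nu_1,\dots,\nu_M>0$ with $\sum\nu_j^2<1$, and constants $c\ge0$, $\zeta>0$. Given orthonormal vectors $e_1,\dots,e_M\in E$, put
$$u_j=\sum_{i<j}\nu_ie_i+\tfrac12\nu_je_j,\qquad v_j=(1,u_j),\qquad b_j=\nu_j^2/4 .$$
The vectors $v_j$ are timelike and linearly independent. Define
$$C_m=\Big\{x\in X:\ x=\sum_{j\le m}\pi_jv_j,\ \pi_j\ge0\Big\},\qquad C=C_M,\qquad C_0=\emptyset .$$
For $m\geq1$ these sets are compact and convex, and $x_0=\sum\pi_j$ on them.

On the span of the $v_j$, define a skew-symmetric bilinear form $B$ and linear forms $\psi$, $L_x$ by
$$B(v_i,v_j)=-b_i\quad(i<j),\qquad\psi(v_j)=c+\zeta j,\qquad L_x(y)=B(x,y)+\psi(y).$$
Let $V(x)$ be the Riemannian gradient at $x$ of $L_x$ on the intersection of $X$ with this span. Thus

$$\langle V(x),y\rangle=L_x(y)+\psi(x)\langle x,y\rangle. \tag{18}$$

This field is monotone on $C$, because
$$\langle V(x),y\rangle+\langle V(y),x\rangle=(1-\cosh d(x,y))(\psi(x)+\psi(y))\le0 .$$

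Suppose in addition that

$$L_x(y)\ge0\qquad\text{for all }x,y\in C. \tag{19}$$

A unit speed geodesic satisfies $\gamma''=\gamma$ in $\mathbb R\times E$, so a linear form is geodesically convex wherever it is nonnegative. Hence the skew-symmetric bifunction

$$f(x,y)=B(x,y)+\psi(y)-\psi(x) \tag{20}$$

satisfies all of A1)–A4). Moreover $\mathrm{EP}(f,C)$ has the same solutions and the same resolvent as $\mathrm{VIP}(V,C)$.

Denote by $J^m$ and $P^m$ the oracles obtained when $C$ is replaced by $C_m$. They depend only on $e_1,\dots,e_m$ and on the fixed numerical parameters. Put $\eta=\zeta/\sum\nu_j$.

**Proposition 4.1.** *Let $1\le m\le M$, and let $z\in X$ satisfy $|\bar z\cdot e_i|\le\eta$ for all $i\ge m$. Then*

*i) $J(z)=J^m(z)$;*

*ii) if (19) holds and $x\in C_{m-1}$, then $P(x,z)=P^m(x,z)$.*

**Proof.** In case *i)* put $x=y=J^m(z)$, and in case *ii)* put $y=P^m(x,z)$. Write $y=\sum_{i\le m}\pi_iv_i$ and $d=d(y,z)$. The derivative of $L_x+\frac12d(\cdot,z)^2$ at $y$, in the tangent direction $v+\langle v,y\rangle y$, equals
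$$\Lambda(v)=L_x(v)+\mu\langle y,v\rangle-\frac d{\sinh d}\langle z,v\rangle,\qquad\mu=L_x(y)+d\coth d\ge1 .$$
The definition of $y$ means that $\Lambda(v_j)\ge0$ for $j\le m$. It suffices to prove the same for $j>m$.

For such $j$,
$$u_j-u_m=\tfrac12\nu_me_m+\sum_{m<i<j}\nu_ie_i+\tfrac12\nu_je_j .$$
Hence $\langle y,v_j-v_m\rangle=\pi_mb_m$ and $|\langle z,v_j-v_m\rangle|\le\zeta$. Also, $B(x,v_j-v_m)$ equals $-\pi_mb_m$ in case *i)* and $0$ in case *ii)*. Therefore

$$\Lambda(v_j)-\Lambda(v_m)\ge-\pi_mb_m+\zeta(j-m)+\mu\pi_mb_m-\zeta\ge0. \tag{21}$$

□

We now hide the vectors $e_j$ from a given algorithm. This is a form of the resisting oracle argument of [21]. The use of a tolerance to deal with randomized proximal methods goes back to [25].

**Proposition 4.2.** *Consider a randomized algorithm which makes at most $N$ calls and then outputs a point $z$. Let $M=N+2$, and assume (19) if the algorithm uses O2). Then $e_1,\dots,e_M$ can be chosen so that $J(z)\in C_{M-1}$ with probability at least $9/10$.*

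**Proof.** We may assume that exactly $N$ calls are made, and we regard the output as a last call to O1), numbered $N+1$. Consider a simulated run in which call number $k$ is answered with $J^k$ or $P^k$, and a first argument of O2) is declared infeasible unless it lies in $C_{k-1}$.

Let $z^k$ be the point $z$ in call number $k$. If this call is to O2), with first argument $x^k$, let $n_k$ be the component of $\bar x^k$ orthogonal to $e_1,\dots,e_{k-1}$. Otherwise put $n_k=0$. The random vectors $z^k$ and $n_k$ depend only on the seed and on $e_1,\dots,e_{k-1}$.

We choose the $e_m$ successively, as distinct members of a fixed infinite orthonormal sequence. This sequence tends weakly to zero. By dominated convergence, once $e_1,\dots,e_{m-1}$ are fixed, we can choose $e_m$ so that with probability at least $1-1/(10M)$, for all $k\le\min\{m,N+1\}$,
$$|\bar z^k\cdot e_m|\le\eta,\qquad\text{and}\qquad|n_k\cdot e_m|<|n_k|/\sqrt M\ \text{ if }n_k\ne0 .$$
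With probability at least $9/10$ this holds for all $m\le M$. Assume this event.

If $x^k\in C$, then $n_k$ lies in the span of $e_k,\dots,e_M$, and the inequalities above force $n_k=0$. The triangular form of the $u_j$ then gives $x^k\in C_{k-1}$. So the simulated reports of infeasibility are correct. By Proposition 4.1, so are all the other answers. Hence the true run coincides with the simulated one, and $J(z)\in C_{N+1}=C_{M-1}$. □

**Theorem 4.3.** *Let $X$ be an infinite dimensional hyperbolic space of curvature $-1$. Consider a randomized algorithm which makes at most $N$ calls and outputs $z$.*

*i) If it uses O1) and O2), then for every $D>0$ there is a solvable problem $\mathrm{EP}(f,C)$, with $C$ compact and within distance $D$ of $z^0$, and $f$ smooth, skew-symmetric and concave-convex, such that with probability at least $9/10$*
$$\operatorname{res}(z)\ge\frac{\min\{D,1\}}{36(N+2)} .$$

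*ii) If it uses resolvents only, then for every $D\ge1$ there is a solvable problem $\mathrm{VIP}(V,C)$, with $C$ compact and within distance $D$ of $z^0$, and $V$ smooth and monotone, such that with probability at least $9/10$*
$$\operatorname{res}(z)\ge\min\Big\{\frac{D}{20(N+2)},\frac1{16}\Big\}.$$

**Proof.** Let $M=N+2$. By Proposition 4.2, it suffices to choose the parameters so that the stated bounds hold whenever $x=J(z)\in C_{M-1}$. Put $a=\log_xz$, so that $|a|=\operatorname{res}(z)$.

*i)* Take
$$\ell=\tfrac12\min\{D,1\},\qquad\nu_j=\ell/\sqrt M,\qquad b=b_j=\frac{\ell^2}{4M},\qquad c=2b,\qquad\zeta=\frac b{8M}.$$
Then $|u_j|\le\ell$. So every $y\in C$ satisfies $d(z^0,y)\le\operatorname{artanh}\ell\le1.1\ell\le D$ and $1\le y_0\le2/\sqrt3<1.16$. For $x'\in C$ we have $L_{x'}(v_j)\ge-bx'_0+2b>0$, so (19) holds. Define $f$ by (20).

Let $y=v_M/\|v_M\|=y_0v_M$. Since $x\in C_{M-1}$,
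$$f(x,y)\le-bx_0y_0+\big(2b+\tfrac b8\big)y_0-2bx_0\le-b+2.465\,b-2b\le-\frac b2 .$$
As $a\in S_f(x)$ and $d(x,y)\le2.2\ell$, we obtain
$$|a|\ge\frac{b}{4.4\,\ell}\ge\frac{\min\{D,1\}}{36M}.$$

*ii)* Take
$$\vartheta=(\cosh D)^{-2/M},\qquad\nu_j^2=(1-\vartheta)\vartheta^{j-1},\qquad c=0,\qquad\zeta=\frac{b_M}{2M}.$$
Then $|u_j|^2\le1-\vartheta^M=\tanh^2D$, so $C$ is within distance $D$ of $z^0$.

Write $x=\sum_{i<M}\pi_iv_i$. Since $\sum\pi_i\ge1$, we have $\sum\pi_ib_i\ge b_M=2\zeta M$. By (18),
$$-\langle V(x),v_M\rangle\ge\sum\pi_ib_i-\zeta M\ge\frac12\sum\pi_ib_i=\frac{1-\vartheta}8\sum\pi_i\vartheta^{i-1}.$$
On the other hand,
$$-\langle x,v_M\rangle=\sum\pi_i(1-u_i\cdot u_M)\le\sum\pi_i\vartheta^{i-1}.$$
By (17), and since $v_M$ is timelike,
$$-\langle V(x),v_M\rangle\le-\langle a,v_M\rangle\le-|a|\,\langle x,v_M\rangle .$$
Hence $|a|\ge(1-\vartheta)/8$. For $D\ge1$ we have $\log\cosh D\ge0.43D$, and so $1-\vartheta\ge\frac12\min\{0.86D/M,1\}$. The bound follows. □

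We gather the upper and lower bounds in our main result, restoring the curvature. By the *complexity* of a class of problems we mean the infimum, over randomized algorithms which reach residual $\varepsilon$ with probability one, of the worst case expected number of calls.

**Theorem 4.4.** *Let $X$ be an infinite dimensional hyperbolic space of curvature $-\kappa$, and consider problems which have a solution within distance $D$ of the starting point. There is an absolute constant $c_0>0$ such that the following holds, up to absolute constant factors.*

*i) If $\varepsilon\le c_0\min\{D,\kappa^{-3/2}D^{-2}\}$, the complexity of equilibrium problems with admissible bifunctions, with access to O1) and O2), is $\min\{D,\kappa^{-1/2}\}/\varepsilon$.*

*ii) If $\varepsilon\le c_0\min\{D,\kappa^{-1/2}\}$, the complexity of variational inequalities with continuous monotone fields on compact convex sets, with access to the resolvent, is $D/\varepsilon$.*

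**Proof.** Rescale to $\kappa=1$. Proposition 2.2 gives the upper bound in *ii)*, and in *i)* when $D\le1$. When $D\ge1$, the assumption in *i)* implies $D/\sqrt\varepsilon\le1/\varepsilon$, and Theorem 3.3 *i)* applies.

For the lower bounds, an algorithm with expected cost at most $Q$ stops within $N=\lceil2Q\rceil$ calls with probability at least $1/2$. Truncate it after $N$ calls and apply Theorem 4.3. Since $\frac12+\frac9{10}>1$, the residual bound given there cannot exceed $\varepsilon$, which yields the result for small $c_0$. For *ii)* with $D<1$, use the field $V$ from the proof of Theorem 4.3 *i)*. □

The same construction shows that O2) gives no advantage in a Hilbert space. Take $C=\operatorname{conv}\{u_j\}$, $\nu_j=D/\sqrt M$, $b=D^2/(4M)$, $c=0$ and $\zeta=b/(8M)$, and define $f$ by (20) in barycentric coordinates. Then $f$ is affine in each argument, and (21) holds with $\mu=1$. For $x$ in the convex hull of $u_1,\dots,u_{M-1}$ we have $f(x,u_M)\le-7b/8$ and $|x-u_M|\le D$. So the residual after $N$ calls is at least $7D/(32(N+2))$ with probability at least $9/10$. The gain in Theorem 4.4 *i)* is therefore due to the curvature.

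We close with some limitations. The absolute constants in Section 3 are very large, and the algorithm is meant as a complexity bound and not as a practical method. The lower bounds use infinite dimension, and a set $C$ which is known only through the oracles. We have not determined whether the second term in (2) is optimal, whether the logarithm in Theorem 3.3 *ii)* is necessary, or whether the order in Theorem 4.4 *i)* can be reached with O1) alone.
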